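# Simultaneous probability matching for all linear functions of a vector mean via empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a single data-dependent prior, used with the empirical likelihood for a vector mean, can give frequentist validity to the posterior quantiles of all linear functions of the mean. The dimension is fixed, and the population is absolutely continuous with an exponential moment. The answer involves an affine invariant index $D$ of skewness. If $D>0$, priors of the customary smooth form fail at order $n^{-1/2}$. A more elaborate, asymptotically flat prior has coverage error $o(n^{-1})$ for every linear function and every fixed level. Its largest error over all linear functions, levels and locally tilted populations is $\{D/4+o(1)\}(n\log n)^{-1/2}$. When $D>0$, no posterior improves on this order unless its limits lose power of at least the same order.

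## Contents

1. Introduction
2. Empirical likelihood for a vector mean: posterior quantiles
3. Frequentist coverage
4. A more elaborate data-dependent prior
5. Limits to uniform matching
6. Concluding remarks

## 1. Introduction

The use of empirical likelihood [13] in place of a true likelihood in Bayes' formula was examined by Lazar [10], and the higher order behavior of the resulting posteriors has been studied in [6, 11, 18]. For a scalar mean, Fang and Mukerjee [6] found that no data-free prior makes the posterior quantiles valid confidence limits with error $o(n^{-1/2})$. Mukerjee [11] then obtained error $o(n^{-1})$ from a prior involving the sample skewness and kurtosis, and left the case of a vector mean open. Two-sided regions were treated in [3].

The vector case raises a question with no scalar counterpart. For each linear function $a'\theta$ of the mean, one can project the data on $a$ and apply [11]. This gives a separate posterior for each $a$. Can these be, to the required accuracy, the marginals of one joint posterior? If so, one set of posterior draws would give accurate limits for every component and every contrast.

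There is a simple obstacle. The posterior of [11] for $a'\theta$ has mean approximately $a'\bar X+s_a\gamma_a/(2n)$, where $s_a$ and $\gamma_a$ are the standard deviation and skewness of the projected sample. This is generally not linear in $a$, whereas the mean of $a'\theta$ under a joint posterior must be. The present article determines what this obstacle costs, in terms of an index $D$ which measures the departure from linearity. For an absolutely continuous population with an exponential moment, in fixed dimension, the findings are as follows.

(i) A posterior with the usual polynomial expansion can match all linear functions with error $o(n^{-1/2})$ only if $D=0$ (Theorem 1).

(ii) Whatever the value of $D$, an explicit prior, uniformly close to the flat one, has error $o(n^{-1})$ for every linear function at every fixed level. Its error is at most $\{D/4+o(1)\}(n\log n)^{-1/2}$ uniformly over linear functions, levels and locally tilted populations, and its loss of power is of smaller order than $(n\log n)^{-1/2}$ (Theorem 2).

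(iii) For any posterior whatsoever, the uniform error plus the loss of power is asymptotically at least a constant multiple of $D(n\log n)^{-1/2}$. The constant $D/4$ in (ii) is the best possible when the loss of power is negligible and the posterior satisfies a tail condition (Theorem 3).

The loss of power cannot be left out of (iii). A randomized posterior trades it for a uniform error of order $n^{-3/4}$, up to logarithmic factors (Theorem 4).

We briefly indicate the related literature. In parametric models, simultaneous matching for several parametric functions by a data-free prior was studied by Datta [4]; see also [5]. It leads to a system of differential equations which may have no solution. Sweeting [17] constructed data-dependent matching priors for one interest parameter at a time, and Fraser [7] discussed the failure of posterior calibration for nonlinear parameters. In the terminology of Singh, Xie and Strawderman ([16], Section 5), our question concerns the accuracy attainable by a joint confidence distribution for linear functions. To our knowledge, neither (ii) nor the rate in (iii) has appeared before.

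Two ideas are borrowed from other areas. The obstacle above is the first moment condition for the Radon transform [8], and the freedom to alter projections away from the center is familiar from the interior problem of tomography [12]. The use of the Neyman–Pearson lemma along a least favorable family is standard in the theory of second order efficiency [15].

## 2. Empirical likelihood for a vector mean: posterior quantiles

Let $X_1,\ldots,X_n$ be independent observations from a law $P$ on $\mathbb R^p$, where $p\ge2$ is fixed. Throughout, $P$ is absolutely continuous and $E\exp(c|X_1|)<\infty$ for some $c>0$. Its mean and covariance matrix are $\mu$ and $\Sigma$, and $\theta$ is reserved for the argument of the likelihood. Let $\bar X$ and $S$ be the sample mean and covariance matrix, the latter with divisor $n$. Put
$$W_i=S^{-1/2}(X_i-\bar X),\qquad y=n^{1/2}S^{-1/2}(\theta-\bar X).$$
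For $s=3,4$, define the forms (homogeneous polynomials)
$$g_s(v)=n^{-1}\sum_{i=1}^n(v'W_i)^s,\qquad \kappa_s(v)=E\{v'\Sigma^{-1/2}(X_1-\mu)\}^s,$$
and write $\kappa=\kappa_3$. For a cubic form $g$, let
$$\|g\|=\max_{|v|=1}|g(v)|,\qquad D(g)=\min_{b\in\mathbb R^p}\max_{|v|=1}|g(v)-b'v|.$$
The index of the Introduction is $D=D(\kappa)$. It is affine invariant, and vanishes only if $\kappa(v)=(b'v)|v|^2$ for some $b$. For example, suppose that the components are independent, the first with skewness $\gamma$ and the others symmetric. Then $\kappa(v)=\gamma v_1^3$, and Chebyshev's approximation of $x^3$ by $3x/4$ gives $D=|\gamma|/4$.

Write
$$\ell=(\log n)^{1/2},\qquad \nu_n=(n\log n)^{-1/2}.$$
Let $\mathcal P_n$ consist of the tilted laws $dP_\lambda\propto e^{\lambda'x}dP$ with $|\lambda|\le n^{-1/2}\log n$. When sampling is from a member of $\mathcal P_n$, the symbols $\mu,\Sigma,\kappa_s$ refer to that member, but $D$ always refers to $P$. The notation $\tilde O(c_n)$ means a quantity bounded by $C\ell^Cc_n$, uniformly over $\mathcal P_n$ and the stated ranges of all arguments. All statements are for sufficiently large $n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_p$ for the $p$-variate standard normal density.

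For $a\ne0$, let $\sigma_a^2=a'\Sigma a$ and $s_a^2=a'Sa$, and define the unit vectors $u=\Sigma^{1/2}a/\sigma_a$ and $\hat u=S^{1/2}a/s_a$. Then
$$a'\theta=a'\bar X+n^{-1/2}s_a\,\hat u'y, \tag{1}$$
and $g_3(\hat u)$, $g_4(\hat u)$ are the sample skewness and kurtosis of the $a'X_i$.

The exponential moment, together with Hoeffding's inequality for truncated monomials, yields an event $A_n$ of probability $1-O(n^{-2})$ on which $\max|X_i|=O(\log n)$ and all sample moments of order at most four are within $\tilde O(n^{-1/2})$ of their expectations. On $A_n$, therefore, $\max|W_i|=\tilde O(1)$, while $S-\Sigma$, $g_s-\kappa_s$ and $\hat u-u$ are $\tilde O(n^{-1/2})$.

The empirical likelihood $L(\theta)$ is the maximum of $\prod(nw_i)$ over probability vectors with $\sum w_iX_i=\theta$, and is zero outside the convex hull of the data. Let $f_0$ be the posterior density of $y$ under the flat prior.

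**Lemma 1.** *On $A_n$,*
$$f_0(y)=\phi_p(y)\{1+\tfrac13n^{-1/2}g_3(y)+\tilde O(n^{-1})\}\quad\text{for }|y|\le3\ell,$$
*and $f_0(y)\le C\exp(-4\ell|y|/3)$ for $|y|>3\ell$. In particular, the latter region has mass $O(n^{-2})$.*

*Proof.* Put $h=n^{-1/2}y$. By Lagrange duality [13], $-n^{-1}\log L$ is the maximum over $\lambda$ of the concave function $n^{-1}\sum\log\{1+\lambda'(W_i-h)\}$. For $|y|\le3\ell$ and $|\lambda|\le7\ell n^{-1/2}$, this function equals
$$-\lambda'h-\tfrac12|\lambda|^2+\tfrac13g_3(\lambda)+\tilde O(n^{-2}).$$
It vanishes at $\lambda=0$ and is negative on the boundary of this ball, so its maximum is attained inside. Completing the square about $\lambda=-h$ gives
$$\log L=-\tfrac12|y|^2+\tfrac13n^{-1/2}g_3(y)+\tilde O(n^{-1}).$$
Now $\log L$ is concave in $y$, vanishes at $0$, and is at most $-4\ell^2$ for $|y|=3\ell$. Hence it is at most $-4\ell|y|/3$ for $|y|>3\ell$. Since $g_3$ is odd, normalization gives the result. ∎

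By a *posterior* we shall mean any probability measure $\Pi_n$ for $\theta$ which depends measurably on the data, and possibly on auxiliary randomization. Let $Q(a,\alpha)$ be the $\alpha$th posterior quantile of $a'\theta$. We compare it with the Student-type limits $T(a,t)=a'\bar X+n^{-1/2}s_at$. Suppressing $a$, put
$$H(\alpha,\delta)=\Pr\{Q(a,\alpha)\ge a'\mu+n^{-1/2}\sigma_a\delta\},\qquad H_0(t,\delta)=\Pr\{T(a,t)\ge a'\mu+n^{-1/2}\sigma_a\delta\}.$$
Thus $H(\alpha,0)$ is the frequentist coverage. The *uniform coverage error* is
$$e_n=\sup_{\mathcal P_n}\ \sup_{a\ne0}\ \sup_{0<\alpha<1}|H(\alpha,0)-\alpha|.$$

For $\delta>0$, $H(\alpha,\delta)$ is the chance that $Q$, used as an upper limit, fails to exclude a false value. For $\delta<0$, $1-H(\alpha,\delta)$ has the same meaning for a lower limit. Accordingly, define the *loss of power* $r_n$ as the infimum of the numbers $r$ with the following property. Under $P$, for every $a$ and every $\alpha\in[n^{-1},1-n^{-1}]$, there is a nonrandom $t$ such that
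$$H(\alpha,\delta)\le H_0(t,\delta)+r\ \ (\delta\ge0),\qquad H(\alpha,\delta)\ge H_0(t,\delta)-r\ \ (\delta\le0). \tag{2}$$
Because $t$ is free, $r_n$ does not penalize an error in coverage. It is small whenever $Q$ is nearly as accurate as the Student-type limit with the same actual coverage.

## 3. Frequentist coverage

### 3.1. Calculations for Student-type limits

With $x=t-\delta$, define
$$B_u(t,\delta)=\Phi(x)+n^{-1/2}\kappa(u)\phi(x)\{\tfrac16(x^2-1)-\tfrac12tx\},$$
$$G_u(t)=B_u(t,0)=\Phi(t)-\tfrac16n^{-1/2}\kappa(u)(2t^2+1)\phi(t).$$
Observe that
$$G_u'(t)=\phi(t)\{1+n^{-1/2}\kappa(u)(\tfrac13t^3-\tfrac12t)\}. \tag{3}$$
Let $U_i=a'(X_i-\mu)/\sigma_a$ and $Z=n^{-1/2}\sum U_i$.

**Lemma 2.** *Let $|t|\le2\ell$.*

(a) *For all $a$ and all real $\delta$, $H_0(t,\delta)=B_u(t,\delta)+\tilde O(n^{-1})$.*

(b) *Let $0<\delta\le3\ell$, and let $\mu,\Sigma,\kappa$ refer to $P$. There is $P^*\in\mathcal P_n$ under which $a'X_1$ has mean $a'\mu+n^{-1/2}\sigma_a\delta$, and whose sample likelihood ratio with respect to $P$ is increasing in $Z$. Moreover, for some constant $z_*$,*
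$$P(Z\ge z_*)=B_u(t,\delta)+\tilde O(n^{-1}),\qquad P^*(Z\ge z_*)=G_u(t)+\tilde O(n^{-1}).$$

*Proof.* We use the following bound ([14], Ch. VI, Theorem 1). For independent copies $Y_i$ of a standardized variable $Y$ with characteristic function $f$,
$$\sup_x\Big|\Pr\Big(n^{-1/2}\sum Y_i\ge-x\Big)-\Phi(x)-\frac{EY^3}{6n^{1/2}}(x^2-1)\phi(x)\Big|\le C\Big\{\frac{EY^4}{n}+n^6\Big(\sup_{|s|\ge s_0}|f(s)|+\frac1{2n}\Big)^n\Big\}, \tag{4}$$
where $s_0=1/(12E|Y|^3)$. By absolute continuity, the vector of monomials of degrees one and two in $X_1$ satisfies Cramér's condition ([1], Lemma 2.2). Also, $\mathcal P_n$ shrinks to $P$ in total variation. Hence the right side of (4) is uniformly $O(n^{-1})$ in the applications below.

For (a), note that $H_0(t,\delta)=\Pr(Z+ts_a/\sigma_a\ge\delta)$ and that, on $A_n$,
$$Z+ts_a/\sigma_a=t+n^{-1/2}\sum\{U_i+\tfrac12n^{-1/2}t(U_i^2-1)\}+\tilde O(n^{-1}).$$
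The summands have mean zero, variance $1+n^{-1/2}t\kappa(u)+\tilde O(n^{-1})$ and skewness $\kappa(u)+\tilde O(n^{-1/2})$. Now apply (4).

For (b), tilt $P$ in the direction $a$. The required $\lambda$ is $O(\ell n^{-1/2})$, so $P^*\in\mathcal P_n$. Under $P^*$, $Z$ has mean $\delta$ and variance $1+n^{-1/2}\delta\kappa(u)+\tilde O(n^{-1})$, and $U_1$ has skewness $\kappa(u)+\tilde O(n^{-1/2})$. Take
$$z_*=(\delta-t)\{1-\tfrac12n^{-1/2}t\kappa(u)\}.$$
Its standardized value under $P^*$ is $-t+\frac12n^{-1/2}t^2\kappa(u)+\tilde O(n^{-1})$. Both formulae follow from (4). ∎

### 3.2. Probability matching conditions for smooth priors

Call a sequence of posteriors *regular* at $P$ if there are a nonrandom polynomial $q$ and constants $\eta_n\to0$ such that, with probability $1-o(n^{-1/2})$, the posterior density of $y$ is within $\eta_nn^{-1/2}$ of $\phi_p(1+n^{-1/2}q)$ in $L^1$. By Lemma 1, this covers the empirical likelihood with any prior whose logarithm is a polynomial in $S^{-1/2}(\theta-\bar X)$, with coefficients that are fixed continuous functions of $(g_3,g_4)$. These are the vector versions of the matching priors in [11]. Below, $\Delta$ is the Laplacian.

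**Theorem 1.** *A regular sequence of posteriors with $H(\alpha,0)=\alpha+o(n^{-1/2})$ under $P$, for every fixed $a$ and $\alpha$, exists if and only if $D=0$. In that case one may use the empirical likelihood with the prior*
$$\exp\Big\{-\frac{2p+1}{12(p+2)}\,(\Delta g_3)\big(S^{-1/2}(\theta-\bar X)\big)\Big\}. \tag{5}$$

*Proof.* Put $J_u(t)=\int_{u'y\le t}q\phi_p$ and $z=\Phi^{-1}(\alpha)$. With probability $1-o(n^{-1/2})$, the $\alpha$th posterior quantile of $\hat u'y$ is $z-n^{-1/2}J_u(z)/\phi(z)+o(n^{-1/2})$. By (1) and Lemma 2(a), matching is equivalent to
$$J_u(z)=-\tfrac16\kappa(u)(2z^2+1)\phi(z)\quad\text{for all }u,z. \tag{6}$$
Since $\int q\phi_p=0$, we have $\int J_u(z)\,dz=-u'\int yq\phi_p$. Integrating (6) thus gives $\kappa(u)=2u'\int yq\phi_p$, so that $D=0$.

Conversely, let $\kappa(y)=(b'y)|y|^2$. Then $\Delta\kappa=2(p+2)b'y$, and (5) leads to
$$q(y)=(b'y)\{\tfrac13|y|^2-\tfrac16(2p+1)\}.$$
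Under $\phi_p$, the conditional mean of $q$ given $u'y=t$ is $\kappa(u)(\frac13t^3-\frac12t)$. This yields (6). ∎

## 4. A more elaborate data-dependent prior

### 4.1. Construction of the prior

We first state the scalar result that will be used ([11], Section 5). Take scalar data satisfying our assumptions, with sample standard deviation $s$, skewness $\gamma$ and kurtosis $\beta$. Under the empirical likelihood and the prior (34) of [11], the posterior density of the standardized mean has the expansion
$$\phi(t)\Big[1+n^{-1/2}\gamma(\tfrac13t^3-\tfrac12t)+n^{-1}\big\{(\tfrac34\gamma^2-\tfrac13\beta+1)(t^2-1)+(\tfrac14\beta-\tfrac23\gamma^2-\tfrac12)(t^4-3)+\tfrac1{18}\gamma^2(t^6-15)\big\}\Big].$$
Let $M(t;\gamma,\beta)$ be the integral of this function over $(-\infty,t]$. For fixed $\alpha$, let $\hat t$ be the expansion of the solution of $M=\alpha$ through order $n^{-1}$. It is a polynomial in $\gamma$ and $\beta$. Then
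$$\Pr(\mu\le\bar X+n^{-1/2}s\hat t)=\alpha+o(n^{-1}). \tag{7}$$

Returning to vector data, define the forms of degree six
$$d_2=\tfrac76g_4(v)|v|^2-\tfrac34g_3(v)^2-2|v|^6,\qquad d_4=\tfrac14g_4(v)|v|^2+\tfrac16g_3(v)^2-\tfrac12|v|^6,\qquad d_6=\tfrac1{18}g_3(v)^2.$$
Rewriting the above density in Hermite polynomials shows that, for $|v|=1$,
$$M(t;g_3(v),g_4(v))=\Phi(t)-\tfrac16n^{-1/2}g_3(v)(2t^2+1)\phi(t)+n^{-1}\sum_{j=2,4,6}d_j(v)\phi^{(j-1)}(t). \tag{8}$$
We seek a joint density whose marginal distribution functions agree with (8) on a growing interval. Two lemmas are needed.

**Lemma 3.** *Let $k$ be an even $C^\infty$ function supported in $[-R,R]$, with Fourier transform $\hat k$, and put*
$$k^\sharp(y)=(2\pi)^{-p}\int_{\mathbb R^p}e^{i\xi'y}\hat k(|\xi|)\,d\xi.$$
*Then $k^\sharp$ is real and smooth, and vanishes for $|y|>R$. Its derivatives of order at most six are bounded by $C_pR\max_{j\le p+7}\sup|k^{(j)}|$. For every form $c$ of degree $m\ge1$ and every unit vector $v$,*
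$$\int_{v'y\le t}c(\nabla)k^\sharp(y)\,dy=c(v)k^{(m-1)}(t). \tag{9}$$
*Identity (9) also holds with $\phi$ and $\phi_p$ in place of $k$ and $k^\sharp$.*

*Proof.* Since $\hat k$ is even and entire, $\hat k\{(\sum\zeta_j^2)^{1/2}\}$ is entire on $\mathbb C^p$. It is bounded by $Ce^{R|\operatorname{Im}\zeta|}$, because $|\operatorname{Im}(\sum\zeta_j^2)^{1/2}|\le|\operatorname{Im}\zeta|$. The Paley–Wiener–Schwartz theorem ([9], Theorem 7.3.1) gives the support. Smoothness and the bounds follow from the decay of $\hat k$ obtained by integration by parts.

The Fourier transform of $c(\nabla)k^\sharp$ at $\xi=sv$ is $(is)^mc(v)\hat k(s)$. Hence its marginal in the direction $v$ is $c(v)k^{(m)}$, which proves (9). The same calculation applies to $\phi_p$. ∎

The best linear approximation to a cubic form need not depend smoothly on the form, so we use a smoothed version. With $dv$ the uniform probability on the unit sphere, let $b(g)$ minimize the strictly convex function
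$$\Psi(b)=\log\int\exp[\ell\{g(v)-b'v\}]\,dv+\tfrac12|b|^2,$$
and put $c_g(v)=g(v)-\{b(g)'v\}|v|^2$.

**Lemma 4.** *We have $b(0)=0$ and $|b(g+h)-b(g)|\le\ell^2\|h\|$. Uniformly for bounded $\|g\|$, $\|c_g\|\le D(g)+o(1)$.*

*Proof.* The minimizer solves $b=\ell E(v)$, where $v$ has density proportional to the integrand in $\Psi$. Thus $b(0)=0$. The derivative $\dot b$ in the direction $h$ satisfies
$$\{I+\ell^2\operatorname{cov}(v)\}\dot b=\ell^2\operatorname{cov}\{v,h(v)\},$$
whence $|\dot b|\le\ell^2\|h\|$.

On the sphere, $c_g$ is odd and has Lipschitz constant $O(\ell^2)$. Integration over a cap of radius $\ell^{-3}$ about its maximum gives $\Psi(b(g))\ge\ell\|c_g\|-O(\log\ell)$. Comparison with a vector attaining $D(g)$ gives $\Psi(b(g))\le\ell D(g)+O(1)$. ∎

Now choose even smooth functions $\chi$ and $w$, whose derivatives of each order are bounded uniformly in $n$, as follows. The cutoff $\chi$ equals one for $|t|\le\ell-2$ and zero for $|t|\ge\ell-1$. The function $w$ is the uniform density on $\{\ell^{1/2}+1\le|t|\le\ell-3\}$, convolved with a fixed even smooth density supported in $[-1,1]$. Thus $w$ vanishes unless $\ell^{1/2}<|t|<\ell-2$, and
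$$\sup w=\{1+o(1)\}/(2\ell). \tag{10}$$
Put
$$k(t)=\tfrac12\chi(t)\int|t-s|\{w(s)-\phi(s)\}\,ds.$$
For $t\ge\ell-2$, this equals $-\chi(t)\int_t^\infty(s-t)\phi(s)\,ds$. Hence
$$\phi+k''=w\ \text{ on }[-\ell+2,\ell-2],\qquad \phi+k''=w+\tilde O(\phi(\ell-2))\ \text{ on }\mathbb R. \tag{11}$$
Next let $I_6=\phi$, and define $I_4,I_2$ by $I_{j-2}''=I_j$ and $I_{j-2}(0)=I_{j-2}'(0)=0$. Put $k_j=\chi I_j$. These functions are even, and $k_j^{(5)}=\phi^{(j-1)}$ for $|t|\le\ell-2$. The functions $k$ and $k_j$ vanish for $|t|\ge\ell-1$, and they and their derivatives are $\tilde O(1)$.

With $b=b(g_3)$ and $c=c_{g_3}$, define
$$f^*=\phi_p-n^{-1/2}\big\{\tfrac13g_3(\nabla)\phi_p+\tfrac12b'\nabla\phi_p-\tfrac12c(\nabla)k^\sharp\big\}+n^{-1}\sum_{j=2,4,6}d_j(\nabla)k_j^\sharp.$$
This function integrates to one. By (9) and the identity $\frac13\phi''+\frac12\phi=\frac16(2t^2+1)\phi$,
$$\int_{v'y\le t}f^*=\Phi(t)-\tfrac16n^{-1/2}g_3(v)(2t^2+1)\phi(t)+\tfrac12n^{-1/2}c(v)\{\phi(t)+k''(t)\}+n^{-1}\sum_jd_j(v)k_j^{(5)}(t). \tag{12}$$
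For $|t|\le\ell^{1/2}$ and every unit vector $v$, (12) coincides with (8). The discrepancy forced by the linearity of the mean has been spread evenly over the support of $w$.

Our prior is
$$\pi(\theta)=\operatorname{median}\{1-\ell^{-1},\ f^*(y)/f_0(y),\ 1+\ell^{-1}\}. \tag{13}$$
We set $\pi=1$ where $f_0=0$, and also for the finitely many $n$ for which $w$ is undefined. This prior involves no population quantity. It is within $\ell^{-1}$ of the flat prior for every sample, and its posterior is proper.

### 4.2. Frequentist coverage under the prior

**Theorem 2.** *For the empirical likelihood with the prior (13):*

(a) *under $P$, $H(\alpha,0)=\alpha+o(n^{-1})$ for every fixed $a\ne0$ and $\alpha\in(0,1)$;*

(b) *$e_n\le\{D/4+o(1)\}\nu_n$;*

(c) *$r_n=\tilde O(n^{-1/2}e^{-\ell})$, and in particular $r_n=o(\nu_n)$.*

*Proof.* Work on $A_n$. The functions $k^\sharp$ and $k_j^\sharp$ vanish outside the ball $|y|\le\ell-1$, and inside it $n^{-1/2}/\phi_p(y)=O(e^{-\ell})$. Lemmas 1, 3 and 4 therefore give
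$$f^*/f_0=1+\tilde O(e^{-\ell})\quad\text{for }|y|\le3\ell.$$
Thus the truncation in (13) is inactive on this region. On its complement, both $|f^*|$ and $\pi f_0$ have integral $O(n^{-2})$. Consequently the posterior density is within $O(n^{-2})$ of $f^*$ in $L^1$. The posterior distribution function $F$ of $\hat u'y$ is then given by (12), with $v=\hat u$, up to $O(n^{-2})$.

*Part (a).* Since (8) and (12) agree for $|t|\le\ell^{1/2}$, we have $F^{-1}(\alpha)=\hat t+O(n^{-3/2})$ on $A_n$, where $\hat t$ is computed from the $a'X_i$. By (7), it remains to check that
$$P\big(|Z\sigma_a/s_a+\hat t|\le Cn^{-3/2},\ A_n\big)=o(n^{-1}). \tag{14}$$
Let $Y$ be the centered sum of the vectors $(U_i,U_i^2,U_i^3,U_i^4)$, divided by $n^{1/2}$. A convolution power of the law of these vectors has a nonzero absolutely continuous component ([1], Lemma 2.2). Hence the Edgeworth expansion of $Y$ holds in total variation with error $o(n^{-1})$ ([2], Theorem 19.5). The density of that expansion is bounded by a multiple of a fixed spherical normal density.

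On $A_n$, $Y$ lies in a cube of side $\tilde O(1)$. On this cube, $Z\sigma_a/s_a+\hat t$ is a smooth function of $Y$ whose derivative in the first coordinate is $1+\tilde O(n^{-1/2})$. Integrating first over that coordinate proves (14).

*Parts (b) and (c).* Put $\rho=n^{-1/2}e^{-\ell}$ and define the nonrandom function
$$F^\circ(t)=G_u(t)+\tfrac12n^{-1/2}c_\kappa(u)\{\phi(t)+k''(t)\}.$$
By Lemma 4, $c(\hat u)-c_\kappa(u)=\tilde O(n^{-1/2})$ on $A_n$. Hence, for $|t|\le1.5\ell$,
$$F(t)-F^\circ(t)=\tilde O(n^{-1})\{\phi(t)+1(|t|\le\ell-1)\}+O(n^{-2})=\tilde O(\rho)\phi(t).$$
On the same interval, $F^\circ$ has derivative $\phi(t)\{1+\tilde O(e^{-\ell})\}$. Its values at $-1.45\ell$ and $1.45\ell$ are $o(n^{-1})$ and $1-o(n^{-1})$.

For $\alpha\in[n^{-1},1-n^{-1}]$ there is thus a point $t^\circ$ with $|t^\circ|\le1.45\ell$ and $F^\circ(t^\circ)=\alpha$. Moreover, $F^{-1}(\alpha)=t^\circ+\tilde O(\rho)$ on $A_n$. By (1), $Q(a,\alpha)$ then lies between two limits $T(a,t)$ with nonrandom $t=t^\circ\pm\tilde O(\rho)$. As $\partial B_u/\partial t$ is bounded, Lemma 2(a) gives
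$$H(\alpha,\delta)=B_u(t^\circ,\delta)+\tilde O(\rho)=H_0(t^\circ,\delta)+\tilde O(\rho)$$
for all $\delta$. This proves (c).

Taking $\delta=0$ and using (11), we obtain
$$H(\alpha,0)-\alpha=-\tfrac12n^{-1/2}c_\kappa(u)w(t^\circ)+\tilde O(\rho).$$
Also $D(\kappa)\to D$ uniformly over $\mathcal P_n$. So (10) and Lemma 4 prove the bound in (b) for $\alpha\in[n^{-1},1-n^{-1}]$. Monotonicity in $\alpha$ extends it to the remaining levels, with an additional error of at most $n^{-1}$. ∎

## 5. Limits to uniform matching

### 5.1. A lower bound for arbitrary posteriors

For the sharp constant we use the tail condition
$$E_P\,\Pi_n\{|y|>(1+\eta)\ell\}=o(\nu_n)\quad\text{for every }\eta>0. \tag{15}$$
By Lemma 1, it holds for the empirical likelihood with any data-dependent prior for which $\sup\pi/\inf\pi$ has a nonrandom bound $n^{o(1)}$.

**Theorem 3.** (a) *Every sequence of posteriors satisfies*
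$$\liminf_{n\to\infty}\frac{e_n+r_n}{\nu_n}\ge\frac{D}{36(p+3)}.$$
(b) *If $r_n=o(\nu_n)$ and (15) holds, then $\liminf e_n/\nu_n\ge D/4$. In particular, $e_n/\nu_n\to D/4$ under the prior (13).*

*Proof.* Let $b$ attain $D(\kappa)$. By oddness, it minimizes the convex function $\max_{|u|=1}\{\kappa(u)-b'u\}$, so the origin lies in the convex hull of the maximizing vectors $u$. By Carathéodory's theorem, there are at most $p+1$ unit vectors $u_j$, and weights $\omega_j\ge0$ with sum one, such that
$$\sum\omega_ju_j=0,\qquad\sum\omega_j\kappa(u_j)=D. \tag{16}$$

Suppose that, along a subsequence, $e_n\le K\nu_n$ and $r_n<J\nu_n$ for positive constants $K$ and $J$. Put $\varepsilon=(K+2J)\nu_n$. Let $u$ be one of the $u_j$ and take $a=\Sigma^{-1/2}u$.

On $[-2\ell,2\ell]$, $G_u$ is increasing, with $G_u\sim\Phi$ and $1-G_u\sim1-\Phi$ uniformly. Hence $t_-=G_u^{-1}(\varepsilon)\sim-\ell$ and $t_+=G_u^{-1}(1-\varepsilon)\sim\ell$. For $2\varepsilon\le\alpha\le1-n^{-1}$, let $t_\alpha=G_u^{-1}(\alpha-\varepsilon)\in[t_-,t_+]$. We claim that, under $P$,
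$$H(\alpha,\delta)\ge B_u(t_\alpha,\delta)-2J\nu_n\qquad(|\delta|\le3\ell). \tag{17}$$

For $\delta>0$, take $P^*$ and $z_*$ from Lemma 2(b) with $t=t_\alpha$. The event defining $H(\alpha,\delta)$ is the coverage event under $P^*$. Its $P^*$-probability is therefore at least
$$\alpha-K\nu_n=G_u(t_\alpha)+2J\nu_n\ge P^*(Z\ge z_*).$$
By the Neyman–Pearson lemma, its $P$-probability is at least $P(Z\ge z_*)$, and (17) follows.

For $\delta\le0$, take $t$ from (2) with $r=J\nu_n$. Then
$$H_0(t,0)\ge\alpha-(K+J)\nu_n=G_u(t_\alpha)+J\nu_n>H_0(t_\alpha,0),$$
so $t>t_\alpha$. Hence $H(\alpha,\delta)\ge H_0(t_\alpha,\delta)-J\nu_n$, and Lemma 2(a) gives (17).

We now convert (17) into a bound on truncated means. Put
$$\psi(s)=\max\{-3\ell,\min(s,3\ell)\},\qquad V_\alpha=n^{1/2}\{Q(a,\alpha)-a'\mu\}/\sigma_a.$$
The term of order $n^{-1/2}$ in $B_u(t,\delta)$ integrates to zero over $\delta\in\mathbb R$, and $|t_\alpha|\le1.1\ell$. Therefore
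$$E\psi(V_\alpha)=-3\ell+\int_{-3\ell}^{3\ell}H(\alpha,\delta)\,d\delta\ \ge\ t_\alpha-12Jn^{-1/2}-O(n^{-1}). \tag{18}$$
By Mills' ratio, $\phi(t_-)$ and $\phi(t_+)$ are both asymptotic to $\varepsilon\ell$, so their difference is $o(n^{-1/2})$. From (3),
$$\int_{2\varepsilon}^{1-1/n}t_\alpha\,d\alpha=\int_{t_-}^{t_+}tG_u'(t)\,dt+\tilde O(n^{-1})=\tfrac12n^{-1/2}\kappa(u)+o(n^{-1/2}). \tag{19}$$

Draw the data from $P$, then draw $\theta$ from $\Pi_n$, and put $\vartheta=n^{1/2}\Sigma^{-1/2}(\theta-\mu)$. The variable $u'\vartheta$ has the law of $V_\alpha$ with $\alpha$ independent and uniform on $(0,1)$. By (18) and (19),
$$n^{1/2}E\psi(u'\vartheta)\ge\tfrac12\kappa(u)-12J-\Lambda(u)-o(1),\qquad \Lambda(u)=-n^{1/2}\int_0^{2\varepsilon}E\psi(V_\alpha)\,d\alpha.$$
On the other hand, $\psi(s)\le s$ for $s\ge-3\ell$. So the first identity in (16) implies
$$\sum\omega_j\psi(u_j'\vartheta)\le3\ell\sum1(u_j'\vartheta<-3\ell).$$
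Taking expectations and using the second identity in (16), we get
$$\tfrac12D\le12J+\max_j\Lambda(u_j)+3\nu_n^{-1}\sum_j\Pr(u_j'\vartheta<-3\ell)+o(1). \tag{20}$$

For (a), the bound $\psi\ge-3\ell$ gives $\Lambda(u)\le6(K+2J)$. Also, (17) at $\delta=-3\ell$ gives
$$\Pr(u'\vartheta<-3\ell)\le2\varepsilon+2J\nu_n+O(n^{-1}).$$
Hence (20) implies
$$\tfrac12D\le6K+24J+(p+1)(6K+18J)\le18(p+3)(K+J).$$
If the lower limit in (a) is finite, pass to a subsequence attaining it along which $e_n/\nu_n$ and $r_n/\nu_n$ both converge. Letting $K$ and $J$ decrease to these limits proves (a).

For (b), fix $0<\eta\le1/4$ and let $\Omega=\Pi_n\{|y|>(1+\eta)\ell\}$. By (1), $u'\vartheta=Z+(s_a/\sigma_a)\hat u'y$. For $\alpha>\Omega$, therefore,
$$\psi(V_\alpha)\ge-|Z|-(1+\eta)\ell s_a/\sigma_a.$$
Since $E|Z|\le1$, $Es_a\le\sigma_a$ and $E\Omega=o(\nu_n)$, we obtain $\Lambda(u)\le2(1+\eta)(K+2J)+o(1)$. Furthermore, by Lemma 2(a) with $t=0$,
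$$\Pr(u'\vartheta<-3\ell)\le E\Omega+P(A_n^c)+P(Z<-1.5\ell)=o(\nu_n).$$
Thus (20) gives $\frac12D\le12J+2(1+\eta)(K+2J)$. Here $J$ and $\eta$ can be arbitrarily small, so $K\ge D/4$. The last assertion follows from Theorem 2. ∎

### 5.2. Exchanging power for coverage

The next result shows that $r_n$ cannot be removed from Theorem 3(a).

**Theorem 4.** *There is a sequence of randomized posteriors, involving no population quantity, with $e_n=\tilde O(n^{-3/4})$ and $r_n=\tilde O(n^{-1/2})$.*

*Proof.* Let $\Xi$ be a random symmetric matrix, independent of the data, which is standard normal for the inner product $\operatorname{tr}(AB)$. Then $N=u'\Xi u$ is standard normal for each unit vector $u$. For a cubic form $g$ with symmetric coefficients $g_{ijk}$, put
$$\zeta_i=-\sum_{j,k}g_{ijk}\Xi_{jk},$$
and let $\Gamma$ be the covariance matrix of $\zeta$ for fixed $g$. Note that $\operatorname{cov}(u'\zeta,N)=-g(u)$.

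Take $g=g_3$ and $\tau=n^{-1/4}$. Let $\varphi$ be the normal density with mean $\tau\zeta$ and covariance matrix $I+\tau\Xi+\tau^2(I+\Gamma)$. If this matrix is not positive definite, let $\varphi=\phi_p$. As posterior density of $y$, use the normalized positive part of
$$\{1+\tfrac16\tau^2g_3(\nabla)+\tfrac18\tau^2\Delta^2\}\varphi.$$
The event $A_n\cap\{\operatorname{tr}\Xi^2\le9\ell^2\}$ has probability $1-O(n^{-2})$. On it, the displayed function is positive for $|y|\le3\ell$, and hence is within $O(n^{-2})$ of the posterior density in $L^1$.

Let $m$ and $s$ be the mean and standard deviation of $\hat u'y$ under $\varphi$. The posterior distribution function of $\hat u'y$ at $m+sx$ is then
$$\Phi(x)+\tau^2\{\tfrac16g_3(\hat u)s^{-3}\phi''(x)+\tfrac18s^{-4}\phi'''(x)\}+O(n^{-2}).$$
For $n^{-1}\le\alpha\le1-n^{-1}$ and $z=\Phi^{-1}(\alpha)$, inversion gives the quantile $z+\tau C_1+\tau^2C_2+\tilde O(\tau^3)$, where
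$$C_1=u'\zeta+\tfrac12zN,$$
$$C_2=z\{\tfrac12(1+u'\Gamma u)-\tfrac18N^2\}-\tfrac16\kappa(u)(z^2-1)+\tfrac18(z^3-3z).$$
Here $g_3$ and $\hat u$ have been replaced everywhere by $\kappa$ and $u$, at a cost $\tilde O(\tau^3)$. Thus $C_1$ and $C_2$ are independent of the data. Conditioning on $\Xi$ and applying Lemma 2(a),
$$H(\alpha,\delta)=EB_u(z+\tau C_1+\tau^2C_2,\delta)+\tilde O(\tau^3).$$
As $EC_1=0$, this is $H_0(z,\delta)+\tilde O(\tau^2)$, which bounds $r_n$. At $\delta=0$ it equals
$$\alpha+\tau^2\phi(z)\{EC_2-\tfrac12zEC_1^2-\tfrac16\kappa(u)(2z^2+1)\}+\tilde O(\tau^3).$$
The expression in braces vanishes, because
$$EC_1^2=u'\Gamma u-z\kappa(u)+\tfrac14z^2,\qquad EC_2=\tfrac12z\,u'\Gamma u+\tfrac18z^3-\tfrac16\kappa(u)(z^2-1).$$
Monotonicity in $\alpha$ takes care of the remaining levels. ∎

When $D>0$, Theorem 3(a) shows that any posterior with $e_n=o(\nu_n)$ has a loss of power of order at least $\nu_n$. The loss in Theorem 4 is therefore the smallest possible, up to logarithmic factors.

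## 6. Concluding remarks

At each fixed level, the accuracy obtained in [11] for one mean is available for all linear functions of a vector mean from a single posterior. When $D>0$, Theorem 1 shows that polynomial expansions of the posterior could not have revealed this. Such expansions also conceal the gap between matching at each level and matching uniformly in the level. Under the prior (13), the first error is $o(n^{-1})$ while the second is of exact order $(n\log n)^{-1/2}$.

The construction is asymptotic. Its cutoffs grow very slowly, and we make no claim for it in samples of moderate size. The likelihood enters Theorem 2 only through Lemma 1, and the main task was to find a nonnegative joint density with nearly prescribed marginals.

Several questions remain. We have not found the best constant in Theorem 3 without the tail condition (15), nor the exact logarithmic factor in the loss of power needed to achieve $e_n=o(\nu_n)$. It would also be of interest to weaken the exponential moment assumption and to let the dimension grow with $n$.
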